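\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath}
\newtheorem{mydef}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{seqv}{Corollary}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\bf Proof.\enspace}}{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Monotone Steepest Descent for Pseudo-Convex Functions: a Geometric Rate in the Plane and Lower Bounds in Dimensions Three and Six}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gabidullina proved that an adaptive steepest descent method minimizes a smooth pseudo-convex function at the rate $O(1/k)$, provided that the initial Lebesgue set is bounded and a quasar-convexity inequality holds with a constant $\theta>0$. We ask how far another step-size rule can improve this result. We admit every rule that never increases the objective. The rule may see the function and its gradient on the whole of every search ray, and only iterations are counted.

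In the plane, an explicit rule of this kind, given a bound on the diameter of the Lebesgue set, converges geometrically with a universal ratio and needs no $\theta$. In every dimension $n\ge3$, no such rule, deterministic or randomized, has a worst-case rate independent of $\theta$. In every fixed dimension $n\ge6$, and for every fixed $\theta\in(0,1)$, the order $1/k$ is optimal among deterministic rules of this kind. None of them attains a prescribed rate $o(1/k)$, even with a constant that depends on the function.\\

{\bf keywords:} pseudo-convex function, steepest descent, relaxation, line search, lower bound, rate of convergence\\
{\bf MSC classes:} 90C30, 65K05, 90C60
\end{abstract}

\section{Introduction}

The steepest descent method (SDM) goes back to Cauchy (1847), and most of its later variants differ only in the choice of the step-size. It is natural to ask how much this choice can achieve.

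We first fix the terminology. By SDM we mean any method that moves along the antigradient. We call its step-size rule a \emph{relaxation rule} if the objective never increases. The rule may use the values of the function and of its gradient at all points of the current search ray and of all earlier rays, free of charge. This covers exact line search and the rules of Armijo, Goldstein and Wolfe. It also covers rules built from past gradients, once they are safeguarded to be monotone. We now recall the closest work.

In \cite{Gab}, Gabidullina proposed an adaptive relaxation method (ASDM) and proved that $f(x_k)-f^*=O(1/k)$. The function is assumed to be pseudo-convex, to have a bounded Lebesgue set, and to satisfy a one-sided smoothness requirement called Condition~A. A further hypothesis is that $\theta(f(x_k)-f^*)\le\langle\nabla f(x_k),x_k-x^*\rangle$ for some $\theta>0$. The rate is described there as the best known for SDM on non-convex objectives, but no lower bound is given.

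In \cite{BB} and \cite{Yuan}, step-size rules were found that are exceptionally fast on convex quadratic functions of two variables. The non-monotone rule of Barzilai and Borwein converges superlinearly. The monotone rule of Yuan terminates in three iterations.

In \cite{DT}, the exact worst case of SDM with a short constant step was determined for smooth convex functions, and it has order $1/k$. In \cite{AP}, this order was improved by a schedule of long steps, which need not be monotone. Lower bounds for such schedules were obtained in \cite{MC,YL,JH}. They concern steps that are prescribed before the function is seen.

In \cite{SW}, it was shown that the gradient flow of a convex function obeys no prescribed rate $o(1/t)$, even in one variable. Examples in one variable say nothing about general line searches, since an exact search solves them in one step.

In \cite{HSS}, the inequality with $\theta$ was studied under the name of quasar-convexity. For functions with Lipschitz gradient, a method with momentum attains the rate $O(1/(\theta k)^2)$. A matching lower bound for deterministic methods holds in a dimension that grows with $k$. A barrier at $1/k$ must therefore come from the restriction to antigradient directions.

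In \cite{Nes}, normalized antigradient steps were applied to quasi-convex functions. Under Condition~A, the best of $N$ such iterates has error $O(1/N)$, with no hypothesis on $\theta$. This method is not monotone.

Our contributions are the following. Let $\mu$ be the constant of Condition~A, and let $D$ bound the diameter of the initial Lebesgue set.
\begin{enumerate}
\item For $n=2$, there is a relaxation rule, which uses $D$, such that
$$f(x_k)-f^*\le\mu D^2\,(77/81)^{\lfloor k/3\rfloor}$$
for every pseudo-convex function with these constants (Theorem~\ref{t:plane}). Neither $\theta$ nor a condition number appears.
\item For $n\ge3$, the constant $\theta$ cannot be removed. For every relaxation rule, even a randomized one, and every $N$, some function of the same class keeps the error above a fixed multiple of $\mu D^2$ for $N$ iterations, with probability at least $1/2$ (Theorem~\ref{t:three}).
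\item For $n\ge6$ and fixed $\theta\in(0,1)$, the best worst-case error of a deterministic relaxation rule after $N$ iterations has exact order $\mu D^2/N$. The dimension does not grow with $N$, so we also obtain a single function on which the rule is slow for all time (Theorem~\ref{t:six} and Corollary~\ref{c:six}).
\end{enumerate}
We do not determine the optimal rate for fixed $\theta$ when $n=3,4,5$.

Several ingredients are borrowed. The planar rule imitates the centre of gravity method \cite{Lev,New}, and its error is estimated through an inscribed ball as in \cite{Nes}. The second result builds on the jamming of SDM near a corner, known from Wolfe's example \cite{Wol}. Both lower bounds use a resisting oracle in the sense of \cite{NY}. The one-dimensional profile in the third result is constructed as in \cite{SW}. The new device is a narrow valley whose floor moves sideways before the iterates can reach it. Each search ray reveals only a bounded stretch of this floor, so five transversal coordinates can be reused indefinitely.

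Section~2 contains the definitions and three auxiliary lemmas. Section~3 presents the planar algorithm and the two lower bounds. Section~4 concludes.

\section{Definitions and Preliminaries}

We consider the problem
\begin{equation}\label{e:problem}
\min_{x\in\R^n} f(x),
\end{equation}
where $f$ is continuously differentiable and a starting point $x_0$ is given. The norm is Euclidean. We write $f^*$ for the optimal value, $X^*$ for the set of minimizers, and
$$M(f,v)=\{x: f(x)\le f(v)\},\qquad H(v)=\{x:\langle\nabla f(v),x-v\rangle\le0\}.$$
The set $M(f,v)$ is the Lebesgue set of $f$ at $v$.

The function $f$ is \emph{pseudo-convex} if $f(x)<f(v)$ implies $\langle\nabla f(v),x-v\rangle<0$. Its stationary points are then minimizers, and it is quasi-convex \cite{Man}. Thus $M(f,v)$ is convex and lies in $H(v)$.

We use Condition~A of \cite{Gab} with the quadratic modulus:
$$f(\alpha x+(1-\alpha)v)\ge\alpha f(x)+(1-\alpha)f(v)-\alpha(1-\alpha)\mu\|x-v\|^2$$
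for all $x,v\in\R^n$ and $\alpha\in[0,1]$. It holds whenever $\nabla f$ is $2\mu$-Lipschitz. Dividing by $\alpha$ and letting $\alpha\to0$ gives
\begin{equation}\label{e:descent}
f(x)\le f(v)+\langle\nabla f(v),x-v\rangle+\mu\|x-v\|^2 .
\end{equation}

\begin{mydef}\rm (classes of objective functions)
The class $\PP_n(\mu,D)$ consists of the pseudo-convex functions on $\R^n$ that satisfy Condition~A with the constant $\mu$ and have ${\rm diam}\,M(f,x_0)\le D$. The subclass $\PP_n(\mu,D,\theta)$ is defined by the additional requirement
\begin{equation}\label{e:theta}
\theta\,(f(x)-f^*)\le\langle\nabla f(x),x-x^*\rangle,\qquad x\in M(f,x_0),\ x^*\in X^*.
\end{equation}
\end{mydef}

\begin{mydef}\rm (relaxation rule)
Let $R_k=\{x_k-t\nabla f(x_k):t\ge0\}$. A deterministic relaxation rule assigns a point
$$x_{k+1}=x_k-t_k\nabla f(x_k),\qquad t_k\ge0,\qquad f(x_{k+1})\le f(x_k),$$
to the restrictions of $f$ and $\nabla f$ to $R_0,\dots,R_k$. The rule may depend on the constants of the class. A randomized rule is a deterministic rule drawn at random, independently of $f$.
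\end{mydef}

Every function in $\PP_n(\mu,D,\theta)$ satisfies the hypotheses of \cite[Theorem~3.4]{Gab}, and both versions of ASDM use relaxation rules. The argument of that theorem is shortest for $t_k=1/(2\mu)$. By (\ref{e:descent}) and (\ref{e:theta}), one step then lowers $f$ by at least $\theta^2(f(x_k)-f^*)^2/(4\mu D^2)$. Hence
\begin{equation}\label{e:upper}
f(x_k)-f^*\le\frac{4\mu D^2}{\theta^2k}.
\end{equation}

\begin{remark}\label{r:scale}\rm (normalization)
Suppose that $\nabla f$ is $L_0$-Lipschitz and ${\rm diam}\,M(f,x_0)\le D_0$. Then $2\mu D^2L_0^{-1}D_0^{-2}f(D_0x/D)$ has a $2\mu$-Lipschitz gradient, the corresponding Lebesgue set has diameter at most $D$, and $\theta$ is unchanged. Scalings and translations turn relaxation rules into relaxation rules. So it suffices to prove a lower bound for some fixed $L_0,D_0$ and a starting point of our choice.
\end{remark}

The first two lemmas are standard.

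\begin{lemm}\label{l:test} (test for pseudo-convexity)
If $f$ is quasi-convex and all its stationary points are minimizers, then $f$ is pseudo-convex.
\end{lemm}
\begin{proof}
Let $f(x)<f(v)$, so that $\nabla f(v)\ne{\bf 0}$. For small $t>0$, the point $x+t\nabla f(v)$ lies in $M(f,v)\subset H(v)$. Hence $\langle\nabla f(v),x-v\rangle\le-t\|\nabla f(v)\|^2<0$.
\end{proof}

For a convex body $P\subset\R^2$ with area $|P|$ and centroid $c$, put
$$P'=c+\tfrac23(P-c).$$

\begin{lemm}\label{l:cut} (shallow cuts)
If a closed half-plane meets $P'$, then it contains at least $4/81$ of the area of $P$.
\end{lemm}
\begin{proof}
Let the half-plane contain $w=\frac13c+\frac23v$ with $v\in P$. The body $\frac13P+\frac23v\subset P$ has centroid $w$ and area $|P|/9$. A closed half-plane that contains the centroid of a planar convex body contains at least $4/9$ of its area \cite{Gru}.
\end{proof}

The third lemma describes the cross-section of the valley used in Theorem~\ref{t:six}. Fix
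$$\eps=10^{-3},\qquad \Lambda=5/\eps,\qquad K=\Lambda+\eps .$$
Fix also a convex $C^\infty$ function $\chi$ with $\chi(r)=\max\{r,0\}$ for $|r|\ge1$. For $w,c\in\R^{n-1}$ with $\|c\|=1$, set
$$U=\sqrt{\|w-c\|^2+\eps^4},\qquad Q=\tfrac{\Lambda}{2}(\|w\|^2-1)-1,$$
$$\Psi(w,c)=\chi(U-Q),\qquad \Phi(w,c)=\tfrac K2\|w\|^2+\Psi(w,c).$$
In the unit ball, $\Phi$ is close to a cone of slope one with vertex $c$. Slightly outside that ball, it no longer depends on $c$.

\begin{lemm}\label{l:section} (properties of the cross-section)\\
(i) $\nabla_w^2\Phi\succeq\eps I$, and $\Psi=0$ for $\|w\|\ge1+\eps$.\\
(ii) With $u=(w-c)/U$, we have
$$\nabla_w\Phi=\nu u+((1-\nu)\Lambda+\eps)\,w,$$
where $\nu\in[0,1]$, and $\nu=1$ for $\|w\|\le1$.\\
(iii) If $\|w-c\|\ge\eps$, then $\|\nabla_w\Phi\|\ge1-2\eps$.
\end{lemm}
\begin{proof}
Up to an additive constant, $\Phi=Q+\chi(U-Q)+\eps\|w\|^2/2$. The expression $Q+\chi(U-Q)$ is jointly convex and nondecreasing in $U$ and $Q$, which are both convex in $w$. This gives the bound on the Hessian. For $\|w\|\ge1+\eps$ we have
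$$Q\ge\tfrac52(\|w\|+1)-1\ge\|w\|+3\ge U+1,$$
so $\Psi=0$. Part (ii) holds with $\nu=\chi'(U-Q)$, because $U-Q\ge1$ in the unit ball.

In (iii) we have $\|u\|\ge1-\eps$, which settles the case $\|w\|\le1$. If $\|w\|\ge1$, then $\langle u,w\rangle\ge0$, and so $\|\nabla_w\Phi\|\ge\max\{\nu\|u\|,(1-\nu)\Lambda\}$. This is at least $5$ if $\nu\le1-\eps$, and at least $(1-\eps)^2$ otherwise.
\end{proof}

\section{Relaxation Steepest Descent Algorithms and their Convergence}

We begin with $n=2$. The algorithm maintains a convex body $P_k\supset M(f,x_k)$. At iteration $k$, a point $v$ is called \emph{cutting} if $\langle\nabla f(v),w-v\rangle\ge0$ for some $w\in P_k'$. It is called \emph{aiming} if the ray $\{v-t\nabla f(v):t\ge0\}$ meets $P_k'$.

\medskip
\noindent{\bf Algorithm.}\\
Step 0. Let $P_0$ be the disc of radius $D$ centred at $x_0$. Put $k=0$.\\
Step 1. If $\nabla f(x_k)={\bf 0}$, stop, and let all later iterates equal $x_k$. Otherwise let $x_k^+$ be the first minimizer of $f$ on $R_k$, and let $S_k$ be the segment $[x_k,x_k^+]$.\\
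Step 2. If $S_k$ contains a cutting point, let $v$ be the first one. Put $P_{k+1}=P_k\cap H(v)$ and $x_{k+1}=x_k^+$.\\
Step 3. If $S_k$ contains no cutting point, put $P_{k+1}=P_k$. Let $x_{k+1}$ be the first aiming point of $S_k$, or $x_k^+$ if there is none.\\
Step 4. Increase $k$ by one and return to Step 1.
\medskip

In Step~2 we have $f(x_k^+)\le f(v)$, so the inclusion $M(f,x_k)\subset P_k$ is preserved. Since $\nabla f(x_k^+)$ is orthogonal to $R_k$,
\begin{equation}\label{e:aim}
\text{if $x_k$ is aiming, then $x_k^+$ is cutting.}
\end{equation}
Therefore $x_{k+1}\ne x_k$. By quasi-convexity, $f<f(x_k)$ on $S_k\setminus\{x_k\}$, so the relaxation is strict.

\begin{lemm}\label{l:idle} (geometry of an unproductive iteration)
If $S_k$ contains neither a cutting nor an aiming point, then the orthogonal projection of the centroid $c$ of $P_k$ onto the line of $S_k$ lies strictly inside $S_k$. Moreover, the length of $S_k$ is smaller than the distance from $c$ to that line.
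\end{lemm}
\begin{proof}
Let $v\in S_k$. Then $\nabla f(v)\ne{\bf 0}$. The convex set $P_k'$ lies in the interior of $H(v)$ and misses the antigradient ray from $v$. So it lies in one of the two open quadrants with vertex $v$ that adjoin this ray. In particular, $\det(-\nabla f(v),c-v)$ has a constant sign on $S_k$.

Choose orthonormal coordinates with $x_k=(0,0)$, $x_k^+=(a,0)$ and $c=(p,h)$, where $a,p,h>0$. The determinant is positive at $x_k$. At $x_k^+$ the antigradient is vertical, and it points upwards because $x_k^+$ is not cutting. The determinant there has the sign of $a-p$. Hence $0<p<a$.

Since $S_k\subset P_k$, the set $P_k'$ contains $(p/3,h/3)$ and $((p+2a)/3,h/3)$. The vectors from $v=((p+a)/3,0)\in S_k$ to these points are $(\mp a/3,h/3)$. They lie in one open quadrant, so their inner product is positive. Thus $a<h$.
\end{proof}

\begin{theorem}\label{t:plane} (geometric rate of convergence in the plane)
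If\\
(b1) $f\in\PP_2(\mu,D)$,\\
(c1) the sequence $\{x_k\}$ is generated by the Algorithm,\\
then for all $k\ge0$,
$$f(x_k)-f^*\le\mu D^2\,(77/81)^{\lfloor k/3\rfloor}.$$
\end{theorem}
\begin{proof}
We may assume that $x_k\notin X^*$. We claim that among any three consecutive iterations $j,j+1,j+2$, at least one makes a cut.

Suppose not. Then $P_j=P_{j+1}=P_{j+2}$, and by (\ref{e:aim}) neither $S_j$ nor $S_{j+1}$ contains an aiming point. So Lemma~\ref{l:idle} applies to both segments. In the coordinates of its proof, $S_j$ has length $a<h$. The segment $S_{j+1}$ runs upwards from $(a,0)$, and the lemma shows that its length $a'$ satisfies $h<a'<a-p$. This gives $a<h<a$, a contradiction.

The gradient at each cutting point used is nonzero, since otherwise the next iterate would be optimal. By Lemma~\ref{l:cut},
$$|P_k|\le\pi D^2(77/81)^{\lfloor k/3\rfloor}.$$
On the other hand, (\ref{e:descent}) with $v=x^*$ shows that $M(f,x_k)\subset P_k$ contains a disc of area $\pi(f(x_k)-f^*)/\mu$.
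\end{proof}

With one more variable, no estimate in terms of $\mu$ and $D$ alone tends to zero.

\begin{theorem}\label{t:three} (no rate independent of $\theta$ for $n\ge3$)
There is an absolute constant $C_1>0$ with the following property. If\\
(b2) $n\ge3$, $N\ge1$ and $\mu,D>0$,\\
(c2) the step-sizes are chosen by a deterministic or randomized relaxation rule,\\
then there are $\theta>0$ and a $C^\infty$ function $f\in\PP_n(\mu,D,\theta)$ with $2\mu$-Lipschitz gradient such that, with probability at least $1/2$,
$$f(x_N)-f^*\ge C_1\mu D^2\quad\text{and}\quad f(x_N)-f^*\ge(1-2^{-N})(f(x_0)-f^*).$$
\end{theorem}
\begin{proof}
Write $x=(y,z)\in\R\times\R^{n-1}$. The method will start very close to the tip of a narrow cone, and the exact position of the tip will be hidden from it.

\emph{1. The hidden tip.} Let $V\subset\R^{n-1}$ be the vertex set of a regular $4N$-gon with centre ${\bf 0}$ and circumradius $1/(4N)$. No three vertices are collinear. So there is $q\in(0,1/2]$ such that no line passes within distance $5q$ of three of them. Put
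$$r_j=10^{-3}\,2^{-N}q^j,\qquad c_0={\bf 0},\qquad c_{j+1}=c_j+r_jv_j,\qquad e_j=\sum_{i<j}\frac{r_i}{4N},$$
where $v_0,\dots,v_{N-1}$ are independent and uniform in $V$. The closed balls $B_j$ with centres $c_j$ and radii $r_j$ are nested, and $\|c_j\|\le e_j\le r_0$. Define
$$\phi_j(z)=\Big(1-\frac j{2N}\Big)\|z-c_j\|+e_j,\qquad \phi=\max_{0\le j\le N}\phi_j .$$
The triangle inequality gives $\phi_{j+1}(z)-\phi_j(z)\le(r_j-\|z-c_j\|)/(2N)$. Hence, outside $B_j$, the function $\phi$ depends only on $c_1,\dots,c_j$. Also $\|c_N-c_j\|\le e_N-e_j$, so $\phi(c_N)=e_N$. Thus $\phi$ is convex and $1$-Lipschitz, and
\begin{equation}\label{e:cone}
\|z\|\le\phi(z)\le\|z\|+2r_0,\qquad \phi(z)-\phi(c_N)\ge\tfrac12\|z-c_N\|.
\end{equation}

\emph{2. The objective function.} Let $x^*=(1,{\bf 0})$ and
$$G(x)=\max\Big\{\phi(z)-\frac y4,\ \frac{\|x-x^*\|}{16}-\frac18\Big\}.$$
By (\ref{e:cone}), the first term is the larger one for $\|x\|\le1/10$, and the second is the larger one for $\|x-x^*\|\le1/20$.

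Let $\tilde G$ be the convolution of $G$ with a radial $C^\infty$ probability density supported in the ball of radius $r_N$. Then $\tilde G$ is convex and $\tilde G\ge G$. For $\|x-x^*\|\le1/30$, it is a function of $\|x-x^*\|$ alone. Its only minimizer is $x^*$, because $\|v-a\|+\|v+a\|>2\|a\|$ for almost all $a$ when $v\ne{\bf 0}$. In particular, the balls about $x^*$ of radius at most $1/40$ are Lebesgue sets of $\tilde G$.

Fix a nondecreasing $C^\infty$ function $h$ with $h(r)=r$ near $0$ and $h(r)=1$ for $r\ge40^{-2}$. Since $G$ is $2$-Lipschitz, there is $\sigma\in(0,2^{-N}]$ such that $\sigma\|\nabla^2\tilde G\|\le1$ for all choices of the $v_j$. Put
$$f(x)=\sigma\tilde G(x)+h(\|x-x^*\|^2),\qquad x_0=(0,z_0),$$
where $z_0$ is a fixed vector of norm $5r_0$.

The function $f$ is a strictly increasing function of $\tilde G$, and $\nabla f$ is a positive multiple of $\nabla\tilde G$. Hence $f$ is pseudo-convex. Its Hessian is bounded by an absolute constant. Since $\tilde G(x_0)\le6r_0$, the set $M(f,x_0)$ lies within distance $2.1$ of $x^*$. Inequality (\ref{e:theta}) holds with some $\theta>0$: near $x^*$ the function is convex, and elsewhere in the compact set $M(f,x_0)$ both sides are continuous and positive.

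\emph{3. The rays miss the tip.} Consider a deterministic rule. Let $E_k$ be the event that, for every $i<k$, all points of $R_i$ satisfy $\|z-c_{i+1}\|\ge5r_{i+1}$. At such points, $f$ and $\nabla f$ depend only on $c_1,\dots,c_{i+1}$.

By induction, $E_k$ is determined by $c_1,\dots,c_k$. On $E_k$, so are $x_k$ and $R_k$, and $\|z_k-c_k\|\ge5r_k$. The projection of $R_k$ to the $z$-space lies in a line, so at most two of the $4N$ values of $v_k$ violate $E_{k+1}$. Hence $E_N$ has probability at least $1/2$.

\emph{4. The iterates stay near the tip.} Assume $E_N$, and put $W_k=y_k/4+6r_0$. The relaxation property gives
$$\|z_k\|-y_k/4\le\tilde G(x_k)\le6r_0,$$
that is, $\|z_k\|\le W_k$. We show by induction that $y_k\ge0$ and $W_k\le6r_02^k$ for $k\le N$. These bounds imply $\|x_k\|\le0.03$.

Suppose that they hold for some $k<N$. Near $x_k$ we have $\tilde G=\tilde\phi(z)-y/4$, where $\tilde\phi$ is the convolution of $\phi$. It is convex and satisfies $\phi\le\tilde\phi\le\phi+r_N$ everywhere. Since $\|z_k-c_N\|\ge4r_k\ge4r_N$, convexity and (\ref{e:cone}) give
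$$\|\nabla\tilde\phi(z_k)\|\ge\frac{\|z_k-c_N\|/2-r_N}{\|z_k-c_N\|}\ge\frac14 .$$
The step is a nonnegative multiple of $(1/4,-\nabla\tilde\phi(z_k))$. Therefore
$$0\le4(W_{k+1}-W_k)=y_{k+1}-y_k\le\|z_{k+1}-z_k\|\le W_k+W_{k+1}.$$
So $W_{k+1}\le2W_k$, which completes the induction.

The term $h$ thus equals $1$ at both $x_0$ and $x_N$. It follows that $f(x_N)-f^*\ge1$ and
$$f(x_0)-f(x_N)\le\sigma(6r_0+1/8)\le2^{-N}.$$
Every deterministic rule fails in this way on at least half of a fixed finite family of functions. By averaging, a randomized rule fails on some member of the family with probability at least $1/2$. Remark~\ref{r:scale} finishes the proof.
\end{proof}

In Theorem~\ref{t:three}, the constant $\theta$ deteriorates as $N$ grows. We now fix $\theta\in(0,1)$ and construct the moving valley.

Let $0<\kappa\le\eps$. Let $g:\R\to(0,\infty)$ be a $C^\infty$ function with
\begin{equation}\label{e:g}
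0\le-g'\le\kappa g,\qquad |g''|\le g,\qquad \int_0^\infty g=1 .
\end{equation}
The formula $y=\int_s^\infty g$ is a decreasing bijection between $s\in\R$ and $y>0$. We call $s$ the \emph{time} of the point $x=(y,z)$. Define an even function $\varphi$ by $\varphi(0)=0$ and $\varphi(y)=\int_s^\infty g^2$. For $y>0$ we have $\varphi'(y)=g(s)$ and $\varphi''(y)=-g'(s)/g(s)\in[0,\kappa]$. Thus $\varphi$ is convex and continuously differentiable, and
\begin{equation}\label{e:profile}
g(s+r)\ge e^{-\kappa r}g(s)\ \ (r\ge0),\qquad g(s)\le y,\qquad g(s)^2\le\varphi(y)\le y\,g(s).
\end{equation}

Call a sequence $b=(b_0,b_1,\dots)$ of unit vectors in $\R^{n-1}$ \emph{admissible} if $b_i\perp b_{i-1}$ for all $i\ge1$. Put $\ell=0.68$. The proof will use that $\ell$ lies between $2/3$ and $\ln2$. Fix a $C^\infty$ function $\omega$ that equals $0$ on $(-\infty,-\eps]$ and $\pi/2$ on $[0,\infty)$. Define a smooth curve on the unit sphere by $c(s)=b_0$ for $s\le\ell-\eps$ and
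$$c(s)=b_{i-1}\cos\omega(s-i\ell)+b_i\sin\omega(s-i\ell)$$
for $i\ell-\eps\le s\le(i+1)\ell-\eps$, $i\ge1$. So $b_i$ has no influence on $c$ up to the time $i\ell-\eps$, and $c=b_i$ on $[i\ell,(i+1)\ell-\eps]$.

For $\delta\in(0,1)$ and $y>0$, put
$$\rho=\delta g(s),\qquad w=z/\rho,\qquad \psi(y,z)=\rho^2\,\Psi(w,c(s)).$$
For $y\le0$, put $\psi=0$. The objective function and the starting point are
\begin{equation}\label{e:fb}
f_b(y,z)=\varphi(y)+\tfrac K2\|z\|^2+\psi(y,z),\qquad x_0=(1,{\bf 0}).
\end{equation}
The time of $x_0$ is $0$. For $y>0$ we have $\nabla_zf_b=\rho\,\nabla_w\Phi(w,c(s))$.

\begin{lemm}\label{l:class} (membership in the class)
There are $\delta=\delta(\theta)>0$ and an absolute constant $L_0$ such that the following holds for all $\kappa$, $g$ and $b$ as above. The gradient of $f_b$ is $L_0$-Lipschitz, $f_b\in\PP_n(L_0/2,7,\theta)$, and ${\bf 0}$ is the only minimizer, with $f^*=0$. Moreover, for $y>0$,
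\begin{equation}\label{e:fy}
f_b(y,z)\ge\tfrac12\varphi(y),\qquad (1-\eps)g(s)\le\partial_yf_b(y,z)\le(1+\eps)g(s).
\end{equation}
\end{lemm}
\begin{proof}
Here and below, $C$ denotes absolute constants. The function $\psi$ vanishes outside the tube
$$Z=\{(y,z):y>0,\ \|z\|\le(1+\eps)\rho\},$$
whose closure is $Z\cup\{{\bf 0}\}$. In the tube, $\Psi(w,c(s))$ and its first and second derivatives in $(w,s)$ are bounded by $C$. Since $\partial_y=-g^{-1}\partial_s$, the chain rule and (\ref{e:g}) give
\begin{equation}\label{e:psi}
\begin{aligned}
|\psi|&\le C\delta^2g^2, & \|\nabla_z\psi\|&\le C\delta g, & |\partial_y\psi|&\le C\delta^2g,\\
\|\nabla_z^2\psi\|&\le C, & \|\partial_y\nabla_z\psi\|&\le C\delta, & |\partial_y^2\psi|&\le C\delta^2 .
\end{aligned}
\end{equation}
As $g\le y$, the function $f_b$ is continuously differentiable across $y=0$. Its gradient is therefore Lipschitz with an absolute constant.

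For small $\delta$, (\ref{e:profile}) and (\ref{e:psi}) give $|\psi|\le\varphi/2$ and (\ref{e:fy}). So ${\bf 0}$ is the only minimizer. On $M(f_b,x_0)$ we have
$$\varphi(y)+K\|z\|^2\le3\varphi(1)\le3\kappa/2 .$$
Hence $|y|\le3$ by the convexity of $\varphi$, and $\|z\|\le1$. The diameter is thus at most $7$.

Outside the closure of $Z$, the function $f_b$ agrees locally with the convex function $\varphi(y)+K\|z\|^2/2$. There $\langle\nabla f_b(x),x\rangle\ge f_b(x)$. In $Z$, (\ref{e:profile}) and (\ref{e:psi}) give
$$\langle\nabla f_b(x),x\rangle\ge(1-C\delta^2)\,yg,\qquad f_b(x)\le(1+C\delta^2)\,yg .$$
For small $\delta$, inequality (\ref{e:theta}) therefore holds on all of $\R^n$. In particular, ${\bf 0}$ is the only stationary point.

By Lemma~\ref{l:test}, it remains to prove quasi-convexity. Suppose that the maximum of $f_b$ on some segment exceeds its values at both ends. Let $x$ be the first maximum point, and let $v=(v_y,v_z)\neq{\bf 0}$ be the direction of the segment. Then $x\ne{\bf 0}$, and $f_b$ is not convex in any neighbourhood of $x$. So $x\in Z$.

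In $Z$ we have $\partial_yf_b\ge g/2$ and $\|\nabla_zf_b\|\le C\delta g$. The equality $\langle\nabla f_b(x),v\rangle=0$ thus gives $|v_y|\le C\delta\|v_z\|$, and in particular $v_z\ne{\bf 0}$. By Lemma~\ref{l:section}(i) and (\ref{e:psi}),
$$\langle\nabla^2f_b(x)v,v\rangle\ge(\eps-C\delta^2)\|v_z\|^2>0$$
for small $\delta$. This is impossible at a maximum point.
\end{proof}

From now on, $\delta$ is fixed as in Lemma~\ref{l:class}. The next lemma considers a point that is not on the floor $w\approx c(s)$ of the valley. From such a point, a rule can neither see nor move far ahead.

\begin{lemm}\label{l:step} (bounded look-ahead and bounded step-size)
There is $T=T(\theta)\ge1$ with the following property. If\\
(b3) $\kappa\le\min\{\eps,1/(4T)\}$,\\
(c3) the point $x=(y,z)$ has $y>0$, time $s$, and $\|w-c(s)\|\ge\eps$,\\
then:\\
(i) the antigradient ray from $x$, and the values of $f_b$ and $\nabla f_b$ on it, depend on $b$ only through the restriction of $c$ to $(-\infty,s+2.03]$;\\
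(ii) every point $x'$ of this ray with $f_b(x')\le f_b(x)$ has $y'>0$, and its time lies in $[s,s+2T]$.
\end{lemm}
\begin{proof}
Let $\rho=\delta g(s)$, $p=\nabla_zf_b(x)$ and $x'=(y',z')=x-t\nabla f_b(x)$. By Lemma~\ref{l:section}(iii) and (\ref{e:fy}),
$$\|p\|\ge0.998\rho,\qquad 0\le y-y'\le1.001\,t\,g(s).$$

(i) Let $t\le2.007$. By (\ref{e:profile}),
$$\int_s^{s+2.03}g\ge2.02\,g(s)>y-y'.$$
So $y'>0$, and the time of $x'$ is less than $s+2.03$.

Now let $t>2.007$. If $\|w\|\le1+\eps$, then
$$\|z'\|\ge(0.998\,t-1.001)\rho>(1+\eps)\rho .$$
If $\|w\|>1+\eps$, then $z'=(1-tK)z$, and again $\|z'\|>(1+\eps)\rho$. The tube $Z$ does not widen as $y$ decreases. So $x'$ lies outside the closure of $Z$, where $f_b$ does not depend on $b$.

(ii) Both $|\psi(x)|$ and $|\psi(x')|$ are at most $C\rho^2$. By the convexity of $\varphi$,
$$0\ge f_b(x')-f_b(x)\ge-2t\,g(s)^2-tK\langle z,p\rangle+\tfrac K2t^2\|p\|^2-C\rho^2 .$$
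We have $\rho\le2\|p\|$ and $g(s)\le2\|p\|/\delta$. Also $K\|z\|\le\|p\|+\|\nabla_z\psi\|\le C\|p\|$. Dividing by $\|p\|^2$ gives
$$\tfrac K2t^2\le(8\delta^{-2}+C)\,t+C.$$
Hence $t\le T$ for some $T\ge1$ that depends only on $\delta$. Finally, (b3) and (\ref{e:profile}) give
$$\int_s^{s+2T}g\ge2Te^{-1/2}g(s)>y-y',$$
which proves (ii).
\end{proof}

\begin{theorem}\label{t:six} (lower estimate of the rate of convergence for $n\ge6$)
For every $\theta\in(0,1)$ there is $C_2=C_2(\theta)>0$ with the following property. If\\
(b4) $n\ge6$ and $\mu,D>0$,\\
(c4) $a_1,a_2,\dots$ are nonnegative numbers with sum $1$,\\
(d4) the step-sizes are chosen by a deterministic relaxation rule,\\
then there is $f\in\PP_n(\mu,D,\theta)$ with $2\mu$-Lipschitz gradient such that
$$f(x_N)-f^*\ge C_2\,\mu D^2\,\frac{a_N^2}{N}\qquad\text{for all }N\ge1 .$$
\end{theorem}
\begin{proof}
Take $\kappa=\min\{\eps,1/(4T)\}$ and
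$$g(s)=\sum_{N\ge1}a_N\,\frac{\kappa}{N}\,e^{-\kappa s/N}.$$
This function satisfies (\ref{e:g}). We choose the sequence $b$ in (\ref{e:fb}) while the method runs. Write $s_k,\rho_k,w_k$ for the values of $s,\rho,w$ at $x_k=(y_k,z_k)$.

\emph{1. The choice of $b$.} At the first index $k$ with $s_k\ge(i-3)\ell$, we fix a unit vector $b_i$ with
\begin{equation}\label{e:choice}
b_i\perp z_k,\ b_{i-1},\ b_{i-2},\ b_{i-3}.
\end{equation}
Vectors with negative indices are omitted. If several vectors are due at once, they are fixed in increasing order. The choice is possible because $n-1\ge5$. A \emph{completion} is an admissible sequence that begins with the vectors fixed so far.

We prove the following statements by induction on $k$.
\begin{itemize}
\item[(I$_k$)] The data on $R_0,\dots,R_{k-1}$ and the iterates $x_0,\dots,x_k$ are the same for all completions of the vectors fixed at indices below $k$. Moreover, $y_k>0$ and $0=s_0\le\dots\le s_k\le2Tk$.
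\item[(II$_k$)] After the choices at index $k$, we have $\|w_k-c(s_k)\|\ge\eps$.
\end{itemize}

Statement (I$_0$) is trivial. Assume (I$_k$) and (II$_k$). A vector $b_i$ that is still free after index $k$ has $(i-3)\ell>s_k$. It influences $c$ only after the time $i\ell-\eps>s_k+2.039$. By Lemma~\ref{l:step}(i), the data on $R_k$ are the same for all completions, and hence so is $x_{k+1}$. Lemma~\ref{l:step}(ii) gives the rest of (I$_{k+1}$). It remains to derive (II$_k$) from (I$_k$).

\emph{2. The iterates cannot prepare for a new direction.} By Lemma~\ref{l:section}(ii), $z_{l+1}$ is a linear combination of $z_l$ and $c(s_l)$. If $(i-3)\ell\le s_l\le i\ell-\eps$, then $c(s_l)$ lies in the span of $b_{i-3},b_{i-2},b_{i-1}$, which is orthogonal to $b_i$. So the relation $z_l\perp b_i$ persists from the index at which $b_i$ is fixed, up to and including the first index with $s_l>i\ell-\eps$.

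Let $j\ell\le s_k<(j+1)\ell$, and let $\Pi$ be the orthogonal projection onto the span of $b_j$ and $b_{j+1}$. Then $\Pi c(s_k)=c(s_k)$. Let $m\le k$ be the first index with $s_m>j\ell-\eps$. Both $b_j$ and $b_{j+1}$ are fixed at indices not exceeding $m$. By the preceding paragraph,
$$\Pi z_m={\bf 0}.$$

\emph{3. There is too little time to reach the floor.} We have $s_k-s_m\le\ell+\eps$. By (\ref{e:fy}) and (\ref{e:profile}),
\begin{equation}\label{e:budget}
\sum_{l=m}^{k-1}t_l\frac{\rho_l}{\rho_k}\le\frac{y_m-y_k}{(1-\eps)g(s_k)}\le\frac{(\ell+\eps)e^{\eps}}{1-\eps}<0.683 .
\end{equation}
For $m\le l\le k$, put
$$\xi_l=\frac{\|\Pi z_l\|}{\max\{\|z_l\|,\rho_k\}} .$$
Let $m\le l<k$. By Lemma~\ref{l:section}(ii), $z_{l+1}=\alpha_lz_l+d_l$ with a real number $\alpha_l$ and $\|d_l\|\le t_l\rho_l$.

Suppose first that $\|z_l\|\le\rho_k$. Since $\rho_k\le\rho_l$, we have $\|w_l\|\le1$, and (\ref{e:budget}) gives $t_l<1$. So $\alpha_l=1-\eps t_l\in[0,1]$, and
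$$\|\Pi z_{l+1}\|\le\xi_l\rho_k+\|d_l\|.$$
If instead $\|z_l\|>\rho_k$, then
$$\|\Pi z_{l+1}\|\le\xi_l\|\alpha_lz_l\|+\|d_l\|\le\xi_l\|z_{l+1}\|+(1+\xi_l)\|d_l\|.$$
In both cases,
$$1+\xi_{l+1}\le(1+\xi_l)(1+t_l\rho_l/\rho_k).$$
Since $\xi_m=0$, inequality (\ref{e:budget}) yields $\xi_k\le e^{0.683}-1<0.98$. But $\|w_k-c(s_k)\|<\eps$ would imply $\xi_k\ge(1-\eps)/(1+\eps)>0.99$. This proves (II$_k$).

\emph{4. The estimate.} If some vectors $b_i$ are never fixed, complete the sequence in any admissible way. On the resulting function $f_b$, the rule produces the iterates constructed above, and $s_N\le2TN$ for all $N$. By (\ref{e:fy}),
$$f_b(x_N)\ge\frac12\int_{2TN}^\infty g^2\ge\frac{\kappa a_N^2}{4N}\,e^{-4\kappa T}\ge\frac{\kappa a_N^2}{4eN}.$$
Lemma~\ref{l:class} and Remark~\ref{r:scale} complete the proof.
\end{proof}

\begin{seqv}\label{c:six} (optimality of the sublinear rate)
Let $n\ge6$, $\mu,D>0$ and $\theta\in(0,1)$, and consider deterministic relaxation rules.\\
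(i) For every $N\ge1$,
$$\frac{C_2\,\mu D^2}{N}\le\inf_{\rm rules}\ \sup_{f\in\PP_n(\mu,D,\theta)}\big(f(x_N)-f^*\big)\le\frac{4\mu D^2}{\theta^2N}.$$
(ii) For every rule and every positive sequence $\gamma_k\to0$, there is $f\in\PP_n(\mu,D,\theta)$ for which $f(x_k)-f^*$ is not $O(\gamma_k/k)$.\\
(iii) There is $C_3=C_3(\theta)>0$ such that, for every rule, some $f\in\PP_n(\mu,D,\theta)$ satisfies
$$f(x_k)-f^*\ge\frac{C_3\,\mu D^2}{k\ln^4(k+1)}\qquad\text{for all }k\ge1.$$
\end{seqv}
\begin{proof}
In each case, the weights that are not mentioned are zero. For (i), take $a_N=1$ and use (\ref{e:upper}). For (ii), choose $N_1<N_2<\dots$ with $\gamma_{N_j}\le8^{-j}$, and take $a_{N_j}=2^{-j}$. For (iii), take $a_{2^j}=1/((j+1)(j+2))$ for $j\ge0$, and use $f(x_k)\ge f(x_{2^j})$ with $k\le2^j<2k$.
\end{proof}

\begin{remark}\rm (rules that know the function)
In Theorem~\ref{t:six}, the rule may know the minimizer and everything else except $b$. In higher dimension, nothing has to be hidden. Let $a_N=1$ and $n\ge3TN+5$, and let the vectors $b_i$ with $i\le3TN+3$ be orthonormal. Since $z_k$ is a linear combination of $c(s_0),\dots,c(s_{k-1})$, condition (\ref{e:choice}) holds automatically for $k\le N$. So one function then gives the bound $C_2\mu D^2/N$ for every monotone sequence of antigradient steps, including random steps and steps computed from full knowledge of $f$.
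\end{remark}

\section{Conclusions}

What a better relaxation rule can add to the convergence theorem for ASDM depends on the dimension. In the plane, an idealized line search that is given $D$ removes the hypothesis on $\theta$ and turns the sublinear rate into a geometric one. From dimension three on, no relaxation rule removes this hypothesis. The non-monotone steps of \cite{Nes} do remove it, so the dependence on $\theta$ is caused by monotonicity. From dimension six on, and for fixed $\theta\in(0,1)$, no deterministic relaxation rule improves the order $1/k$, however much it computes along its search rays.

We leave open the optimal rate for fixed $\theta$ in dimensions three, four and five. We also do not know whether randomized rules can beat $1/k$ in every fixed dimension, or how the best constant depends on $\theta$.

\end{document}
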